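\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Average-Case Complexity of Optimal Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos used carefully tuned instances to prove that revenue-optimal mechanism design is {\tt \#P}-hard for one additive bidder with independent two-point values. We show that untuned, random instances are hard as well, under a standard lattice assumption. Let each of $n$ items be worth $w_i$ with probability $2/3$ and $2w_i$ with probability $1/3$. If the $w_i$ are equal, the optimal mechanism is known in closed form. We draw them independently and uniformly from $[1,1+1/n)$, with $n^3$ random bits each. Computing the exact optimal revenue, or the exact expected prices of an optimal mechanism, on even an inverse-polynomial fraction of the draws is then as hard as approximating the shortest independent vectors problem within a polynomial factor on worst-case lattices.

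We also identify a limit to such lower bounds. On the same instances, an exactly optimal mechanism with randomized prices can be \emph{run} in expected polynomial time. This is also true of the ``single-source'' instances studied by Daskalakis et al., whenever the items' gaps between high and low value are within a polynomial factor of each other. Our proofs rest on an exact description of the optimal mechanism for many nearly identical two-point items.
\end{abstract}

\section{Introduction}

A seller has $n$ items and faces one additive bidder, whose values for the items are drawn independently from known distributions. Which mechanism maximizes the seller's expected revenue? For one item, the answer is a posted price~\cite{Myerson}. For many items, Daskalakis, Deckelbaum and Tzamos~\cite{DDT} proved that the problem is {\tt \#P}-hard even if every item has only two possible values. Symmetry removes the difficulty: for identically distributed two-point items the problem is solvable in polynomial time~\cite{DW}, and the solution has a closed form~\cite{CMPY}.

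These results say little about typical instances. The reduction of~\cite{DDT} writes a counting problem into the values, tunes a probability to exponential precision, and adds one item whose two values are exponentially closer together than those of the others. A seller may reasonably doubt that she will ever meet such an instance. She might hope that a little noise destroys the hardness, particularly if her items are almost identical.

We show that noise can have the opposite effect. We start from an easy symmetric instance and rescale each item by a random factor close to $1$. The resulting problem is as hard as the \emph{shortest independent vectors problem} (SIVP) in the worst case. This problem asks for $\lambda$ linearly independent vectors in a given $\lambda$-dimensional lattice, the longest of which is as short as possible. Its hardness for polynomial approximation factors is a standard assumption of lattice cryptography.

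\begin{theorem}\label{thm:main}
Let item $i$ be worth $w_i$ with probability $2/3$ and $2w_i$ with probability $1/3$, independently across items. Here $w_i=1+x_i/n$, and $x_1,\ldots,x_n$ are independent uniformly random $n^3$-bit numbers in $[0,1)$. Suppose that, for some constant $c$ and all large $n$, a randomized polynomial-time algorithm given $w$ outputs the exact optimal revenue with probability at least $n^{-c}$ over $w$ and its own coins. Then SIVP can be approximated within $\tilde O(\lambda^2)$ on every $\lambda$-dimensional lattice in randomized polynomial time.

The same conclusion holds if the algorithm instead outputs the exact expected price that an optimal mechanism charges when all values are high.

Both statements remain true for values $\alpha w_i$ and $(\alpha+1)w_i$ with probabilities $1-p$ and $p$, for any fixed rationals $\alpha>0$ and $0<p<1$ such that the numerator of $(1-p)/p$ does not divide the denominator of $\alpha$ (in lowest terms).
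\end{theorem}

The theorem makes two contributions. First, it gives what is, to our knowledge, the first average-case lower bound for optimal mechanism design on a distribution of instances with no planted structure. Second, it shows that the tractability of the symmetric case is fragile: under the lattice assumption, no efficient exact algorithm covers a noticeable fraction of the nearby instances for all large $n$. The divisibility condition only serves to exclude ties among optimal mechanisms. It does rule out $p=1/2$.

\subsection{The Optimal Mechanism Design Problem}\label{sec:problem}

\noindent{\sc Input:} The two possible values of each item and their probabilities, as rational numbers. The bidder is additive, quasi-linear and risk-neutral.

\smallskip\noindent{\sc Desired Output:} A possibly randomized mechanism of maximum expected revenue. Two ways of delivering it are considered in~\cite{DDT}, and we need to keep them apart.
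\begin{itemize}
\item To \emph{compute} the mechanism is to output circuits that map each type to its exact allocation probabilities and expected price (\cite[Corollary 1]{DDT}).
\item To \emph{simulate} the mechanism is to draw, given the instance and a type, an allocation and a price with exactly the distribution that the mechanism prescribes (\cite[Theorem 1]{DDT}). The running time is measured in expectation over the simulator's coins, for the worst instance and type.
\end{itemize}
Both tasks are hard in the worst case~\cite{DDT}. Theorem~\ref{thm:main} shows that the first is hard on average, since one evaluation of the circuits gives the price in question. We will see that the theorem cannot be extended to the second task on the same instances.

\subsection{Techniques}

A random instance leaves no room for gadgets, so we must determine its optimal mechanism as it is. In~\cite{DDT}, the dual of a relaxed linear program is a flow problem on the lattice of types, and it is solved when the flow has a single source. Our instances have exponentially many sources. We prove by a cut argument that the solution nevertheless keeps a simple form. It is determined by one \emph{critical set} of items, whose sum $\sum_{i\in S}x_i$ has a prescribed rank among all sets of a prescribed size.

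The second obstacle is that the given algorithm is usually wrong, and may be wrong on all inputs with any special structure. We therefore call it on only four inputs, each uniformly distributed. The argument has the following steps.
\begin{itemize}
\item Section~\ref{sec:LP} recalls the relaxed program and gives a cut condition for optimality.
\item Section~\ref{sec:char} verifies this condition for nearly identical items.
\item Section~\ref{sec:critical} recovers the critical set from the revenues, or the prices, of two very close instances.
\item Section~\ref{sec:collision} shows that a larger, but still exponentially small, perturbation almost always changes the critical set. This produces two different sets with almost equal sums.
\item Section~\ref{sec:SIS} turns such a pair of sets into a short vector in a random lattice.
\end{itemize}

\subsection{Related Work}

The lower bound of~\cite{DDT} has been followed by lower bounds for a unit-demand bidder~\cite{CDOPSY}, for deterministic mechanisms~\cite{CMPY}, and for identically distributed items with growing support~\cite{LLW}. All of these concern worst-case instances. Lin, Shi and Xie~\cite{LSX} recently gave a polynomial-time approximation scheme for an additive bidder with independent values. Our lower bounds concern exact solutions and are consistent with it.

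Our starting point is the relaxation of~\cite{DDT}, whose solution is also governed by the ranks of subset sums. Such ranking problems are {\tt PP}-complete in the worst case~\cite{HK}. When all $w_i$ are equal, our characterization agrees with that of Chen et al.~\cite{CMPY}. The passage from lattices to close subset sums in Section~\ref{sec:SIS} is a known idea~\cite{IN,LPS}; see Vafa and Vaikuntanathan~\cite{VV} for sharper results on random number partitioning. The new parts are the characterization for unequal items and the extraction of close sums from an unreliable mechanism designer. Our result contrasts with that of Beier and V\"ocking~\cite{BV}, by which random perturbations make problems such as knapsack easy.

Gopalan, Nisan and Roughgarden~\cite{GNR} give multi-bidder settings where the optimal auction is easy to run but its revenue is {\tt \#P}-hard to compute. Our simulator uses two familiar devices: random payments with the correct expectation~\cite{APTT}, and refining a numerical solution only as far as a random draw requires~\cite{DRY}.

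\subsection{Further Results and Discussion}

On nearly identical items, computing and simulating the optimal mechanism have different complexities. The separation needs no lattice assumption.

\begin{theorem}\label{thm:sep}
Fix a rational $0<p<1$. Consider the instances in which item $i$ is worth $\alpha w_i$ or $(\alpha+1)w_i$, with probabilities $1-p$ and $p$, where the rationals $\alpha\in[1,2]$ and $w_i\in[1,1+1/n)$ are the input.
\begin{enumerate}
\item[(a)] It is {\tt \#P}-hard, under Turing reductions, to compute the optimal revenue, or the expected price that an optimal mechanism charges when all values are high.
\item[(b)] An exactly optimal truthful mechanism, with randomized prices, can be simulated in expected polynomial time. This holds with $[1,2]$ replaced by any fixed compact subinterval of $(0,\infty)$, and hence on all instances of Theorem~\ref{thm:main}.
\end{enumerate}
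\end{theorem}

The same simulator limits what can be proved with the instances analyzed in~\cite{DDT}. Let $d_i$ be the gap between the two values of item $i$. Single-source instances are defined in Section~\ref{sec:relax}.

\begin{theorem}\label{thm:single}
On every single-source instance $I$, an exactly optimal truthful mechanism, with randomized prices, can be simulated in expected time $\mathrm{poly}(|I|)\cdot\max_i d_i/\min_i d_i$.
\end{theorem}

The hard instances of~\cite{DDT} are single-source. All their gaps are within a factor of $2$ of each other, except for one that is exponentially smaller. By Theorem~\ref{thm:single}, no single-source construction with polynomially related gaps can replace them.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$. Item $i$ is worth $a_i$ with probability $1-p_i$ and $a_i+d_i$ with probability $p_i$, where $a_i,d_i>0$ and $0<p_i<1$. A \emph{type} is the set $S\subseteq N$ of items with high value. Its value vector is $v(S)$ and its probability is $\pi(S)$. For a vector $y$ of item parameters we write $y(S)=\sum_{i\in S}y_i$. \emph{Level} $j$ consists of the sets of size $j$. An \emph{up-set} is a family of sets closed under taking supersets.

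A direct mechanism specifies allocation probabilities $q(S)\in[0,1]^n$ and an expected price $\tau(S)$. The bidder's utility is $u(S)=v(S)\cdot q(S)-\tau(S)$. The mechanism is \emph{incentive compatible} (IC) if $u(T)\ge v(T)\cdot q(S)-\tau(S)$ for all $S,T$, and \emph{individually rational} (IR) if $u\ge0$. By the revelation principle, a mechanism of any format induces an IC and IR direct mechanism with the same outcomes, so we consider only these. We call $\tau(N)$ the \emph{top price}.

\begin{definition}
For $0<p<1$, $\alpha>0$ and $x\in[0,1)^n$, the instance $I(p,\alpha,x)$ has $p_i=p$, $d_i=1+x_i/n$ and $a_i=\alpha d_i$.
\end{definition}

When discussing these instances, we fix $p$ and confine $\alpha$ to a fixed compact subinterval of $(0,\infty)$. Constants, and the meaning of ``large $n$'', may depend on $p$ and on this interval, but not on $x$.

\subsection{Our Proof Plan}

We find an integer $k$ and a rational $R$ that depend only on $n$, $p$ and $\alpha$. The top price of $I(p,\alpha,x)$ encodes the $\lceil R\rceil$-th largest of the sums $x(S)$ with $|S|=k$. The optimal revenue encodes the total of the $R$ largest such sums, with the last one counted fractionally. This is Theorem~\ref{thm:char}. Section~\ref{sec:hard} shows that both quantities are hard to compute for random $x$, and Section~\ref{sec:beyond} shows that the mechanism can be run without computing them.

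\section{A Linear Programming Approach}\label{sec:LP}

\subsection{The Relaxed Program}\label{sec:relax}

Following~\cite{DDT}, assign to each type the weight
\[
\mu(S)=\pi(S)\Big(\sum_{i\in S}\frac{a_i}{p_id_i}-1-\sum_{i\in N}\frac{a_i}{d_i}\Big).
\]
These weights sum to $-1$. In the dual flow problem, types of positive weight are sources and types of negative weight are sinks. An instance is \emph{single-source} if $\mu(N)>0$ and $\mu(S)<0$ for all $S\ne N$.

Call $u:2^N\to\mathbb R$ \emph{feasible} if $u\ge0$ and $u(S\cup\{i\})-u(S)\le d_i$ for all $i\notin S$. The relaxed program maximizes $\sum_S\mu(S)u(S)$ over feasible $u$. We include the short proof of the following lemma for completeness.

\begin{lemma}[\cite{DDT}]\label{lem:relax}
The utility $u$ of an IC and IR mechanism is feasible. The revenue of the mechanism is at most $\sum_ip_i(a_i+d_i)+\sum_S\mu(S)u(S)$, with equality if and only if, for all $S$,
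\begin{equation}\label{eq:q}
q_i(S)=1\quad(i\in S),\qquad q_i(S)=\frac{u(S\cup\{i\})-u(S)}{d_i}\quad(i\notin S).
\end{equation}
Conversely, if $u$ is feasible, monotone and supermodular, then \eqref{eq:q} defines an IC and IR mechanism with utility $u$.
\end{lemma}

\begin{proof}
For $i\notin S$, IC gives $d_iq_i(S)\le u(S\cup\{i\})-u(S)\le d_i$. So $u$ is feasible, and each $q_i(S)$ is at most the value in \eqref{eq:q}. The revenue $\sum_S\pi(S)(v(S)\cdot q(S)-u(S))$ is strictly increasing in each $q_i(S)$. Substituting \eqref{eq:q} and using $\pi(S\setminus\{i\})=\pi(S)(1-p_i)/p_i$ for $i\in S$ gives the bound.

For the converse, monotonicity and feasibility give $q(S)\in[0,1]^n$. A type $T$ that reports $S$ obtains
\[
u(S)+\sum_{i\in T\setminus S}\big(u(S\cup\{i\})-u(S)\big)-d(S\setminus T)\le u(S\cup T)-d(S\setminus T)\le u(T),
\]
by supermodularity and then feasibility.
\end{proof}

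\subsection{A Cut Condition for Optimality}

For $0\le\theta\le d(N)$, the function $u_\theta(S)=\max\{d(S)-\theta,0\}$ is feasible, monotone and supermodular. Let $\mathcal M_\theta$ be the mechanism that it defines through \eqref{eq:q}. Its top price is $a(N)+\theta$.

\begin{lemma}\label{lem:cut}
Let $h:2^N\to[0,1]$ equal $1$ where $d(S)>\theta$ and $0$ where $d(S)<\theta$. Suppose that
\begin{enumerate}
\item[(i)] $\mu(S)<0$ whenever $h(S)<1$;
\item[(ii)] $\sum_Sh(S)\mu(S)=0$;
\item[(iii)] $\sum_{S\in U}h(S)\mu(S)\ge0$ for every up-set $U$.
\end{enumerate}
Then $\mathcal M_\theta$ is optimal, with revenue $\sum_ip_i(a_i+d_i)+\sum_Sh(S)\mu(S)d(S)$.

Suppose also that $0<h(S^*)<1$ for some $S^*$, and that every nonempty up-set with equality in (iii) contains the support of $h$. Then $\mathcal M_\theta$ is the only optimal mechanism.
\end{lemma}

\begin{proof}
Let $u$ be feasible. Then $W(S)=d(S)-u(S)$ is monotone. It is therefore a constant plus a positive combination of the indicators of its nonempty upper level sets, which are up-sets. By (ii) and (iii), $\sum h\mu W\ge0$. Together with (i), this gives
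\[
\sum\mu u=\sum(1-h)\mu u+\sum h\mu d-\sum h\mu W\le\sum h\mu d.
\]
For $u=u_\theta$ we have $(1-h)u=0$, and $W=\theta$ on the support of $h$. Hence equality holds, and Lemma~\ref{lem:relax} shows that $\mathcal M_\theta$ is optimal.

Under the additional hypotheses, equality forces $u=0$ wherever $h<1$. It also forces every nonempty upper level set of $W$ to contain the support of $h$, so $W$ is constant on that support. The constant is $W(S^*)=d(S^*)=\theta$. Thus $u=u_\theta$, and Lemma~\ref{lem:relax} determines $q$ and $\tau$.
\end{proof}

\section{Characterizing the Optimal Mechanism}\label{sec:char}

In $I(p,\alpha,x)$, every set in level $j$ has the same weight
\[
\mu_j=p^j(1-p)^{n-j}\big(\alpha(j-pn)/p-1\big),
\]
which does not depend on $x$. Put
\[
P_j=\binom nj p^j(1-p)^{n-j},\quad P_{\ge j}=\sum_{l\ge j}P_l,\quad m_j=\binom nj\mu_j,\quad M_j=\sum_{l\ge j}m_l,\quad \beta=\frac{\alpha(1-p)}p.
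\]
Since $(l-pn)P_l=(1-p)\big(lP_l-(l+1)P_{l+1}\big)$, the sum defining $M_j$ telescopes to
\begin{equation}\label{eq:M}
M_j=\beta jP_j-P_{\ge j}.
\end{equation}

\subsection{The Critical Level}

\begin{lemma}\label{lem:level}
Let $n$ be large and $J=\lfloor pn\rfloor$. There is an index $k$, the \emph{critical level}, such that $M_j\le0$ for $j\le k$ and $M_j>0$ for $k<j\le n$. Moreover:
\begin{enumerate}
\item[(a)] $\mu_j<0$ for $j\le J$, so that $M_0<M_1<\cdots<M_J$;
\item[(b)] $2\sqrt n\le pn-k=O(\sqrt{n\log n})$ and $P_{\ge k+1}\ge1/3$;
\item[(c)] for $|j-k|\le2$ we have $P_j=\Theta(1/n)$ and $P_{j+1}/P_j=1+o(1)$, and $|m_j|$ is both $\Omega(n^{-1/2})$ and $o(1)$;
\item[(d)] $\Gamma:=\frac1n\sum_{j=k+2}^J(M_j-M_{k+1})\ge|m_k|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu_j<0$ exactly when $j<pn+p/\alpha$, which gives (a). The sequence $M_j$ starts at $M_0=-1$, increases strictly, and is then nonincreasing down to $M_n=m_n>0$. This gives the existence of $k$.

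For $pn-2\sqrt n\le j\le pn$, the de Moivre--Laplace theorem gives $P_j=\Omega(n^{-1/2})$, so $M_j=\Omega(\sqrt n)$ by \eqref{eq:M}. Hence $k\le pn-2\sqrt n$ and $P_{\ge k+1}\ge P_{\ge J}\ge1/3$. Now $M_{k+1}>0$ implies $P_{k+1}\ge1/(3\beta n)$. Hoeffding's inequality gives $P_{k+1}\le\exp(-2(pn-k-1)^2/n)$, and (b) follows.

As $k\sim pn$, the ratios $P_{j+1}/P_j$ tend to $1$ near $k$. Also, $M_k\le0$ implies $P_k\le1/(\beta k)$. So $P_j=\Theta(1/n)$ near $k$, and the rest of (c) follows from $|m_j|=P_j(1+\alpha(pn-j)/p)$ and (b).

Finally, $M_{k+1}=M_k+|m_k|\le|m_k|=o(1)$. All terms in the sum defining $\Gamma$ are positive, and at least $\sqrt n$ of them are $\Omega(\sqrt n)$. Thus $\Gamma=\Omega(1)$, which gives (d).
\end{proof}

Define
\[
R=M_{k+1}/|\mu_k|,\qquad\text{so that}\qquad 0<R\le\binom nk.
\]
In the language of flows, the net supply of the levels above $k$ suffices to fill $R$ sinks in level $k$.

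\subsection{Expansion of Up-Sets}

The supply must be able to reach whichever sinks $x$ selects. For this we need the following weak form of a theorem of Bollob\'as and Thomason~\cite{BT}, which has a short direct proof.

\begin{lemma}\label{lem:expand}
Let $f_j$ be the fraction of level $j$ that lies in an up-set $U$. Then $f_{j+1}-f_j\ge f_j(1-f_j)/n$ for $0\le j<n$.
\end{lemma}

\begin{proof}
Let $B$ be a uniform $j$-set and $i$ a uniform element outside it. Then $\delta:=f_{j+1}-f_j$ is the probability that $B\notin U$ and $B\cup\{i\}\in U$.

Draw two independent uniform $j$-sets $A$ and $A'$. Transform $A$ into $A'$ by a uniformly random shortest sequence of single-element swaps. There are at most $n$ steps. Given their number, each step $(B',B)$ is, by symmetry, a uniform pair of $j$-sets that differ by one swap. If $B'\in U$ and $B\notin U$, then $B\cup B'\in U$, so each step leaves $U$ with probability at most $\delta$. Some step leaves $U$ whenever $A\in U$ and $A'\notin U$. Hence $f_j(1-f_j)\le n\delta$.
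\end{proof}

\subsection{Assembling the Characterization}

Let $s_1(x)\ge s_2(x)\ge\cdots$ be the sums $x(S)$ over the sets in level $k$, and put
\[
T_R(x)=\sum_{r=1}^{\lfloor R\rfloor}s_r(x)+(R-\lfloor R\rfloor)\,s_{\lceil R\rceil}(x).
\]

\begin{theorem}\label{thm:char}
For large $n$ and every $x\in[0,1)^n$, the mechanism $\mathcal M_\theta$ with $\theta=k+s_{\lceil R\rceil}(x)/n$ is optimal for $I(p,\alpha,x)$. If $R$ is not an integer, it is the only optimal mechanism. Its top price is $\alpha d(N)+\theta$, and its revenue is
\begin{equation}\label{eq:rev}
\Big(p(\alpha+1)+\frac1n\sum_{j>k}jm_j\Big)d(N)-|\mu_k|\Big(kR+\frac{T_R(x)}n\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $|S|\le d(S)<|S|+1$ for all $S$, and $k\le\theta<k+1$. Let $h$ be $1$ where $d(S)>\theta$ and $0$ where $d(S)<\theta$. Thus $h=1$ above level $k$ and $h=0$ below it. Give the sets with $d(S)=\theta$ the common value in $(0,1]$ that makes $\sum_{|S|=k}h(S)=R$. This value is less than $1$ if $R$ is not an integer. Conditions (i) and (ii) of Lemma~\ref{lem:cut} hold by Lemma~\ref{lem:level}(a) and the definition of $R$.

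For (iii), fix an up-set $U$ with level fractions $f_j$. Put $\delta_j=f_j-f_{j-1}\ge0$ and $f=f_{k+1}$. The sum in (iii) is $Y-Z$, where
\[
Y=\sum_{j>k}m_jf_j,\qquad Z=|\mu_k|\sum_{S\in U,\ |S|=k}h(S).
\]
Since $f_k\le f$, we have $Z\le\min\{M_{k+1},\,f|m_k|\}$. Summation by parts gives
\begin{equation}\label{eq:Y}
Y=M_{k+1}f+\sum_{j=k+2}^nM_j\delta_j=M_{k+1}f_J+\sum_{j=k+2}^J(M_j-M_{k+1})\delta_j+\sum_{j>J}M_j\delta_j.
\end{equation}
For $k+2\le j\le J$ we have $f\le f_{j-1}\le f_J$, so $\delta_j\ge f(1-f_J)/n$ by Lemma~\ref{lem:expand}. Using Lemma~\ref{lem:level}(d),
\[
Y-\sum_{j>J}M_j\delta_j\ \ge\ f_JM_{k+1}+(1-f_J)f\,\Gamma\ \ge\ f_JZ+(1-f_J)Z\ =\ Z.
\]
As $M_j>0$ for $j>J$, this proves (iii).

Suppose that $U$ is nonempty and $Y=Z$. Then $\delta_j=0$ for $j>J$, so $f_J=f_n=1$. Now \eqref{eq:Y} and $Z\le M_{k+1}$ force $\delta_j=0$ for all $j\ge k+2$, and $Z=M_{k+1}=R|\mu_k|$. The first fact says that $U$ contains all levels above $k$. The second says that it contains every $k$-set with $h>0$.

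Lemma~\ref{lem:cut} now gives optimality and uniqueness. Its revenue formula becomes \eqref{eq:rev}, because $d(S)$ averages to $jd(N)/n$ over level $j$ and $\sum_{|S|=k}h(S)x(S)=T_R(x)$.
\end{proof}

The numbers $k$, $R$ and $\mu_j$ are computable in polynomial time. So the optimal revenue yields $T_R(x)$, and for non-integer $R$ the top price of any optimal mechanism yields $s_{\lceil R\rceil}(x)$.

\section{Proof of Theorem~\ref{thm:main}: Hardness on Average}\label{sec:hard}

Fix $p$ and $\alpha$ satisfying the divisibility condition of the theorem; the case $p=1/3$, $\alpha=1$ is one such pair. Let $L=n^3$. The vector $x$ is uniform on the grid $\mathcal X=\{0,2^{-L},\ldots,1-2^{-L}\}^n$.

\subsection{The Critical Rank}

We first check that $R$ is fractional, and that for enough $n$ it is far from both ends of its range.

\begin{lemma}\label{lem:frac}
For all large $n$, the number $R$ is not an integer, and its denominator is $2^{O(n)}$.
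\end{lemma}

\begin{proof}
Write $(1-p)/p=p''/p'$ and $\alpha=\alpha'/\alpha''$ in lowest terms, so that $p''\nmid\alpha''$. For $j\ge1$ the number
\[
\nu_j:=\alpha''(p'+p'')^n\mu_j=(p'')^{n-j}\Big(\alpha'j(p'+p'')(p')^{j-1}-(\alpha'n+\alpha'')(p')^j\Big)
\]
is an integer of magnitude $2^{O(n)}$. It is divisible by $p''$ if $j<n$. On the other hand, $\nu_n\equiv-\alpha''(p')^n\not\equiv0\pmod{p''}$. So in $R=\sum_{j>k}\binom nj\nu_j/|\nu_k|$ the denominator is divisible by $p''$ and the numerator is not.
\end{proof}

Call $n$ \emph{balanced} if $M_k\le-1/n$ and $M_{k+1}\ge1/n$. This can be tested in polynomial time. Since $R/\binom nk=M_{k+1}/|m_k|$ and $M_{k+1}-M_k=|m_k|\le1$, a large balanced $n$ satisfies
\begin{equation}\label{eq:bal}
\frac1n\le R\Big/\binom nk\le1-\frac1n.
\end{equation}

\begin{lemma}\label{lem:bal}
For all large $n$, either $n$ or $n+1$ is balanced.
\end{lemma}

\begin{proof}
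Let $M^+_j$ denote the quantity $M_j$ for $n+1$ items. Pascal's rule and \eqref{eq:M} give
\[
M_j^+=(1-p)M_j+pM_{j-1}+\beta pP_{j-1}.
\]
If $n$ is not balanced, then $|M_i|<1/n$ for some $i\in\{k,k+1\}$. By Lemma~\ref{lem:level}(c),
\begin{align*}
M_i^+&=M_i-p|m_{i-1}|+\beta pP_{i-1}\le-\Omega(n^{-1/2}),\\
M_{i+1}^+&=M_i+(1-p)|m_i|+\beta pP_i\ge\Omega(n^{-1/2}).
\end{align*}
So $i$ is the critical level for $n+1$, and $n+1$ is balanced.
\end{proof}

\subsection{From Revenues and Prices to Critical Sets}\label{sec:critical}

Call $x$ \emph{generic} if its sums over $k$-sets are distinct. The \emph{critical set} of a generic $x$ is the $k$-set $S$ with $x(S)=s_{\lceil R\rceil}(x)$.

We will use the following observation twice. Partition $\mathcal X$ into classes, draw $x$ uniformly, and draw $x'$ uniformly from the class of $x$. If an algorithm succeeds with probability $\sigma$ on a uniform input, then independent runs on $x$ and $x'$ both succeed with probability at least $\sigma^2$. This is Jensen's inequality applied to the success probability within a class.

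\begin{lemma}\label{lem:critical}
Let $n$ be large. Suppose that an algorithm outputs the optimal revenue of $I(p,\alpha,x)$ with probability at least $\sigma$, or that it outputs the top price with probability at least $\sigma$. With two calls to it and polynomial additional time, we can output a set which, with probability at least $\sigma^2-2^{1-n}$, is the critical set of a generic $x$.
\end{lemma}

\begin{proof}
Let $D$ be the denominator of $R$ and let $K=2^nD+1=2^{O(n)}$. By Theorem~\ref{thm:char} and Lemma~\ref{lem:frac}, a correct answer gives us $F(x)$, where $F=DT_R$ for revenues and $F=s_{\lceil R\rceil}$ for prices. For generic $x$ we have $F(x)=c\cdot x$, where $c\in\{0,\ldots,K-1\}^n$ depends only on the order of the sums over $k$-sets.

The vector $c$ reveals the critical set $S$. For prices, $c$ is the indicator vector $\mathbf 1_S$. For revenues, $c\equiv D(R-\lfloor R\rfloor)\mathbf 1_S\pmod D$. Since $0<D(R-\lfloor R\rfloor)<D$, the set $S$ consists of the $i$ for which $D\nmid c_i$.

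To find $c$, let $g=(1,K,\ldots,K^{n-1})$ and put $x'=x+t2^{-L}g \bmod 1$. The integer $t$ is chosen so that $x'_1$ is uniform among the $2^n$ grid points of the dyadic interval of length $2^{n-L}$ that contains $x_1$. This samples $x'$ from the class of $x$ in a partition of $\mathcal X$. So we obtain both $F(x)$ and $F(x')$ with probability at least $\sigma^2$.

Each coordinate of the shift has magnitude less than $\Delta=2^{n-L}K^{n-1}=2^{-n^3+O(n^2)}$. Except with probability $O(n4^n\Delta)\le2^{-n}$, every $x_i$ lies in $[\Delta,1-\Delta]$ and any two sums of $x$ over $k$-sets differ by more than $n\Delta$. In that case no coordinate wraps around, and $x$ and $x'$ are generic with the same order of sums. Therefore
\[
F(x')-F(x)=t2^{-L}\sum_ic_iK^{i-1}.
\]
Unless $t=0$, which has probability $2^{-n}$, we can read off $c$ as the digits of this sum in base $K$.
\end{proof}

\subsection{From Critical Sets to Close Sums}\label{sec:collision}

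The next step uses the density of random subset sums.

\begin{theorem}[Lueker~\cite{Lueker}; in this form {\cite[Theorem 1]{daCunha}}]\label{thm:lueker}
There is a constant $C_0$ such that the following holds for $0<\epsilon<1/3$. Given at least $C_0\log(1/\epsilon)$ independent uniform samples from $[-1,1]$, with probability at least $1-\epsilon$ every point of $[-1,1]$ is within $\epsilon$ of the sum of some subset of them.
\end{theorem}

\begin{lemma}\label{lem:move}
There is a constant $\gamma>0$ such that, for large balanced $n$, the following holds with probability $1-n^{-\omega(1)}$ over $x_2,\ldots,x_n$. Any two generic vectors that have these last $n-1$ coordinates, and whose first coordinates differ by more than $\eta=2^{-3\gamma n}$, have different critical sets.
\end{lemma}

\begin{proof}
We claim that, with the stated probability:
\begin{enumerate}
\item[(A)] $|x_2+\cdots+x_n-n/2|\le n^{0.6}$;
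\item[(B)] for each $k'\in\{k-1,k\}$, every open interval of length $\eta$ with midpoint within $4n^{0.6}$ of $k/2$ contains $x(S)$ for some $k'$-set $S\subseteq\{2,\ldots,n\}$.
\end{enumerate}
Property (A) follows from Hoeffding's inequality. For (B), regard each $x_i$ as the rounding of a continuous uniform $\xi_i\in[0,1)$. Rounding changes each sum by at most $n2^{-L}<\eta/4$.

Let $\ell=\lfloor\min\{p,1-p\}\,n/5\rfloor$. In $\{2,\ldots,n\}$, fix $2\ell$ disjoint pairs and $k'-2\ell$ further items; this is possible because $k'\sim pn$. Consider the $k'$-sets that consist of these further items and one item from each pair. Their $\xi$-sums are the numbers $\xi_0+\sum_{l\in T}\Delta_l$ with $T\subseteq\{1,\ldots,2\ell\}$. Here $\xi_0$ is a sum of $k'$ independent uniforms, and $\Delta_l$ is the difference within pair $l$. The $\Delta_l$ are independent, with density $1-|t|$ on $[-1,1]$.

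By Hoeffding's inequality, the following hold with probability $1-n^{-\omega(1)}$.
\begin{itemize}
\item $|\xi_0-k/2|\le n^{0.6}$.
\item Among $\Delta_1,\ldots,\Delta_\ell$, the positive terms total at least $\ell/7$ and the negative terms at most $-\ell/7$ (the expectations are $\pm\ell/6$). Their subset sums therefore come within $1/2$ of every point of $[-\ell/7,\ell/7]$.
\item Write the density $1-|t|$ as an equal mixture of the uniform distribution on $[-1/2,1/2]$ and another distribution. At least $\ell/3$ of $\Delta_{\ell+1},\ldots,\Delta_{2\ell}$ are drawn from the uniform component.
\end{itemize}
Apply Theorem~\ref{thm:lueker}, with $\epsilon=\eta/4$, to twice these last samples. If $\gamma$ is small enough, then with probability at least $1-\eta/4$ their subset sums come within $\eta/4$ of every point of $[-1/2,1/2]$. Since $\ell/7\ge5n^{0.6}$, property (B) follows.

Assume (A) and (B). Whatever $x_1$ is, the average of $x(S)$ over $k$-sets is within $n^{0.6}+1$ of $k/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, the fraction of $k$-sets that deviate from this average by at least $n^{0.6}$ is at most $2\exp(-2n^{0.2})<1/n$. With \eqref{eq:bal}, this gives $|s_{\lceil R\rceil}(x)-k/2|\le3n^{0.6}$.

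Suppose now that $S$ is critical for both $x$ and $x'$, where $x'_1>x_1+\eta$, and let $y=x(S)$. There are two cases.
\begin{itemize}
\item If $1\in S$, no set overtakes $S$ as we pass from $x$ to $x'$. By (B), some $k$-set avoiding item $1$ has its sum in $(y,y+\eta)$, and $S$ overtakes that set.
\item If $1\notin S$, then $S$ overtakes no set. By (B), some $(k-1)$-set $S'$ avoiding item $1$ has its sum in $(y-x_1-\eta,\,y-x_1)$, and $S'\cup\{1\}$ overtakes $S$.
\end{itemize}
In both cases the rank of $S$ changes, a contradiction.
\end{proof}

\begin{lemma}\label{lem:collide}
Let $n$ be large and balanced. With four calls to the algorithm of Lemma~\ref{lem:critical}'s hypothesis and polynomial additional time, we can find, with probability at least $\sigma^4-n^{-\omega(1)}$, a nonzero $z\in\{-1,0,1\}^n$ such that $|z\cdot x|\le2^{-\gamma n}$.
\end{lemma}

\begin{proof}
Let $\epsilon=2^{-\lceil2\gamma n\rceil}$. Obtain $x'$ from $x$ by resampling $x_1$ among the grid points of its dyadic interval of length $\epsilon$. Apply Lemma~\ref{lem:critical} to $x$ and to $x'$. With probability at least $\sigma^4-O(2^{-n})$, both are generic and we obtain their critical sets $S$ and $S'$.

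The probability that $|x_1-x'_1|\le\eta$ is $O(\eta/\epsilon)=O(2^{-\gamma n})$. By Lemma~\ref{lem:move}, we therefore lose only $n^{-\omega(1)}$ by also requiring $S\ne S'$.

Every subset sum moves by at most $\epsilon$ between $x$ and $x'$, and hence so does $s_{\lceil R\rceil}$. Thus
\[
|x(S)-x(S')|\le|x(S)-x'(S')|+|x'(S')-x(S')|\le2\epsilon\le2^{-\gamma n}.
\]
We output $z=\mathbf 1_S-\mathbf 1_{S'}$.
\end{proof}

\subsection{Hardness of Mechanism Design: Reduction from Lattices}\label{sec:SIS}

\begin{definition}[Short integer solution problem]
In $\mathrm{SIS}_{Q,m,\zeta}$ we are given a uniformly random matrix $A\in\mathbb Z_Q^{\lambda\times m}$. We must find a nonzero integer vector $y$ with $Ay\equiv0\pmod Q$ and $\|y\|_2\le\zeta$.
\end{definition}

\begin{theorem}[\cite{MR,GPV}, following~\cite{Ajtai}]\label{thm:sis}
Let $m$ and $\zeta$ be polynomially bounded in $\lambda$, and let $Q\ge\zeta\cdot\omega(\sqrt{\lambda\log\lambda})$ be a polynomially bounded prime. Given an oracle that solves $\mathrm{SIS}_{Q,m,\zeta}$ with inverse-polynomial probability, SIVP on any $\lambda$-dimensional lattice can be approximated within $\zeta\cdot\tilde O(\sqrt\lambda)$ in randomized polynomial time.
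\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a large $\lambda$, choose a prime $Q\in[\lambda^3,2\lambda^3]$. By Lemma~\ref{lem:bal}, we can choose a balanced $n=\Theta(\lambda\log\lambda)$ with $Q^\lambda\le2^{\gamma n}$. Put $m=n+\lambda$ and $\zeta=3n\sqrt\lambda$. These parameters satisfy the hypotheses of Theorem~\ref{thm:sis}, and $\zeta\sqrt\lambda=\tilde O(\lambda^2)$. It remains to solve $\mathrm{SIS}_{Q,m,\zeta}$ with inverse-polynomial probability.

Write $A=[A_1\mid A_2]$ with $A_2$ square. With probability at least $1/2$, the matrix $A_2$ is invertible modulo $Q$. Conditioned on this, $B=A_2^{-1}A_1$ is uniform in $\{0,\ldots,Q-1\}^{\lambda\times n}$. Read its columns as integers $b_i=\sum_{j=1}^\lambda B_{ji}Q^{\lambda-j}$. Draw independent uniform $r_i\in\{0,\ldots,2^L-1\}$ and set
\[
x_i=2^{-L}\Big\lfloor\frac{2^Lb_i+r_i}{Q^\lambda}\Big\rfloor.
\]
Then $x$ is exactly uniform on $\mathcal X$, and $|Q^\lambda x_i-b_i|\le1$ because $Q^\lambda\le2^L$. By Lemma~\ref{lem:collide}, with probability at least $n^{-4c}/2$ we find a nonzero $z\in\{-1,0,1\}^n$ with
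\[
|z\cdot b|\le n+Q^\lambda|z\cdot x|\le n+1.
\]

Define integers $e_0=0$ and $e_j=Qe_{j-1}+(Bz)_j$ for $j=1,\ldots,\lambda$. Then $e_\lambda=z\cdot b$. Since $|(Bz)_j|\le n(Q-1)$, the bound $|e_j|\le n+1$ implies $|e_{j-1}|\le n+1$, so it holds for all $j$. The vector $e=(e_1,\ldots,e_\lambda)$ satisfies $Bz\equiv e\pmod Q$, and therefore $A_1z-A_2e\equiv0\pmod Q$. Thus $(z,-e)$ is a nonzero solution, and its length is at most $\sqrt{n+\lambda(n+1)^2}\le\zeta$.
\end{proof}

\begin{remark}
The reduction makes polynomially many black-box calls, on instances with $\Theta(\lambda\log\lambda)$ items. An algorithm as in Theorem~\ref{thm:main} that ran in time $2^{o(n/\log n)}$ would therefore approximate SIVP within $\tilde O(\lambda^2)$ in time $2^{o(\lambda)}$.
\end{remark}

\section{Beyond Computing: Running the Optimal Mechanism}\label{sec:beyond}

\subsection{Worst-Case Hardness for Nearly Identical Items}

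As in~\cite{DDT}, we tune one parameter to select the critical rank.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
Let $n$ be large, and let $k+1$ be the critical level at $\alpha=1$. By \eqref{eq:M}, each $M_j$ with $j\ge1$ is an increasing affine function of $\alpha$, which vanishes at $\alpha_j=pP_{\ge j}/((1-p)jP_j)$. The choice of $k$ means that $\alpha_{k+2}<1\le\alpha_{k+1}$. Lemma~\ref{lem:level} gives $\alpha_k/\alpha_{k+2}=1+o(1)$, so $\alpha_k\le2$. Also $\alpha_{k+1}<\alpha_k$, because $M_k<M_{k+1}$ for every $\alpha>0$.

For $\alpha\in(\alpha_{k+1},\alpha_k]\subseteq[1,2]$ the critical level is $k$. On this interval $R$ is a ratio of affine functions of $\alpha$, and runs continuously from $0$ to $\binom nk$. We can therefore give $R$ any rational value in this range by solving a linear equation.

Let $1\le r\le\binom nk$ be an integer. By Theorem~\ref{thm:char}, the top price at $R=r-1/2$ yields $s_r(x)$. So do the revenues at $R=r-1/2$ and $R=r-1/3$, since $T_{r-1/3}-T_{r-1/2}=s_r/6$. Binary search over $r$ then counts the $k$-sets whose sum is at least any given number.

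Counting the subsets of positive integers $c_1,\ldots,c_t$ with sum at least $y\ge1$ is {\tt \#P}-hard (see~\cite{DDT,HK}). It suffices to count those of each size $j$. Choose $n=O(t)$ with $k\ge t$ and $n-k\ge t$, and let $C=1+\sum_ic_i$. Let the vector $3Cx$ have $k-j$ entries equal to $2C$, the $t$ entries $C+c_i$, and zeros elsewhere. A $k$-set has sum at least $(2k-j)C+y$ in this vector exactly when it consists of all the entries $2C$ and $j$ entries $C+c_i$ whose $c_i$ total at least $y$.
\end{proof}

\subsection{Exact Simulation}

We prove Theorem~\ref{thm:sep}(b) and Theorem~\ref{thm:single} together. Let $\kappa=\max_id_i/\min_id_i$. In Theorem~\ref{thm:sep}(b) we have $\kappa\le2$. We may also assume there that $n$ is large, since for bounded $n$ the linear program over all $q(S)$ and $\tau(S)$ can be solved directly.

\paragraph{The threshold.} In both settings $\mathcal M_\theta$ is optimal for a threshold of the form
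\begin{equation}\label{eq:theta}
\theta=\max\Big\{y:\ \sum_{S:\ |S|\in\mathcal K,\ d(S)\ge y}|\mu(S)|\ \ge\ \rho\Big\}.
\end{equation}
For nearly identical items, this is Theorem~\ref{thm:char}, with $\mathcal K=\{k\}$ and $\rho=M_{k+1}$.

For single-source instances it is the canonical solution of~\cite{DDT}, with $\mathcal K=\{0,\ldots,n-1\}$ and $\rho=\mu(N)$. To verify it, note that the negative weights have total magnitude $\rho+1$, so $\theta$ exists and $0\le\theta<d(N)$. Choose $h$ on the sets with $d(S)=\theta$ so that condition (ii) of Lemma~\ref{lem:cut} holds. Condition (i) is immediate. Condition (iii) holds because every nonempty up-set contains the only source.

\paragraph{Approximating the threshold.} For $\epsilon\le\min_id_i$, we can locate $\theta$ in an interval of length $\epsilon$ in time $\mathrm{poly}(|I|,\log(\min_id_i/\epsilon))\cdot\max_id_i/\epsilon$. Round each $d_i$ down to a multiple of $\epsilon/n$, keeping the weights $\mu(S)$ unchanged. Every $d(S)$ decreases by at most $\epsilon$, and hence so does the right side of \eqref{eq:theta}.

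The rounded problem is solved by dynamic programming over the items. For each cardinality and each rounded total, we keep the sum of the probabilities of the corresponding subsets, and the same sum weighted by $\sum_{i\in S}a_i/(p_id_i)$. These two numbers give the total weight $\mu$ of those subsets. There are $O(n^2\max_id_i/\epsilon)$ rounded totals, and all table entries have polynomially many bits.

\paragraph{The mechanism.} On report $S$, draw $y$ uniformly from $[0,1]$ and proceed as follows.
\begin{enumerate}
\item Allocate all items of $S$, and each item $i\notin S$ for which $d(S)+yd_i>\theta$.
\item Charge the reported value of the allocated items, less a rebate of $d(S)$ if $y\,d(S)>\theta$.
\end{enumerate}
An item $i\notin S$ is allocated with probability $(u_\theta(S\cup\{i\})-u_\theta(S))/d_i$, and the expected rebate is $u_\theta(S)$. So this mechanism has the allocation probabilities and expected prices of $\mathcal M_\theta$, and it is IC and optimal. Every realized payment is nonnegative and at most the reported value of the items received.

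\paragraph{The running time.} The outcome depends only on comparisons of $y$ with at most $n+1$ cutoffs: the numbers $(\theta-d(S))/d_i$ and, if $S\neq\emptyset$, the number $\theta/d(S)$. We resolve these comparisons in stages. In stage $t$ we draw the $t$-th bit of $y$ and approximate $\theta$ with $\epsilon=2^{-t}\min_id_i$. This costs $\mathrm{poly}(|I|,t)\,\kappa2^t$, and locates $y$ and every cutoff in intervals of length $2^{-t}$. A further stage is needed only if $y$ is within $2^{1-t}$ of a cutoff, which has probability at most $(n+1)2^{2-t}$.

The threshold $\theta$ is a subset sum of the $d_i$, and so a multiple of the reciprocal of their common denominator. It is therefore known exactly after $t^*=\mathrm{poly}(|I|)$ stages, and each later stage costs only $\mathrm{poly}(|I|,t)$. The expected running time is at most
\[
\sum_{t\le t^*}(n+1)2^{3-t}\,\mathrm{poly}(|I|,t)\,\kappa2^t+\sum_{t>t^*}(n+1)2^{3-t}\,\mathrm{poly}(|I|,t)=\mathrm{poly}(|I|)\cdot\kappa.
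\]
This proves Theorem~\ref{thm:sep}(b) and Theorem~\ref{thm:single}. \qed

\section{Conclusion}

Under a standard lattice assumption, the difficulty of computing an exactly optimal mechanism does not depend on adversarial instances. It appears once a symmetric instance with values $1$ and $2$ is perturbed at random. On those instances, however, the seller can run the optimal mechanism without ever learning its expected prices. For the single-source instances of~\cite{DDT}, running the mechanism can be hard only if the gaps differ by a superpolynomial factor.

Several questions remain. We do not know whether Theorem~\ref{thm:main} holds for perturbations of constant size, where our characterization no longer applies, or whether it can be based on the hardness of {\tt \#P} alone. We also do not know whether simulation is hard on average for some natural distribution of instances.

\begin{thebibliography}{99}\small
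\bibitem{Ajtai} M.~Ajtai. Generating hard instances of lattice problems. In \emph{STOC}, 1996.
\bibitem{APTT} A.~Archer, C.~Papadimitriou, K.~Talwar and \'E.~Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In \emph{SODA}, 2003.
\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.
\bibitem{BT} B.~Bollob\'as and A.~Thomason. Threshold functions. \emph{Combinatorica}, 7(1), 1987.
\bibitem{CDOPSY} X.~Chen, I.~Diakonikolas, A.~Orfanou, D.~Paparas, X.~Sun and M.~Yannakakis. On the complexity of optimal lottery pricing and randomized mechanisms. In \emph{FOCS}, 2015.
\bibitem{CMPY} X.~Chen, G.~Matikas, D.~Paparas and M.~Yannakakis. On the complexity of simple and optimal deterministic mechanisms for an additive buyer. In \emph{SODA}, 2018.
\bibitem{daCunha} A.~da~Cunha, F.~d'Amore, F.~Giroire, H.~Lesfari, E.~Natale and L.~Viennot. Revisiting the random subset sum problem. arXiv:2204.13929.
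\bibitem{DDT} C.~Daskalakis, A.~Deckelbaum and C.~Tzamos. The complexity of optimal mechanism design. In \emph{SODA}, 2014. arXiv:1211.1703.
\bibitem{DW} C.~Daskalakis and S.~M.~Weinberg. Symmetries and optimal multi-dimensional mechanism design. In \emph{EC}, 2012.
\bibitem{DRY} S.~Dughmi, T.~Roughgarden and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.
\bibitem{GPV} C.~Gentry, C.~Peikert and V.~Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In \emph{STOC}, 2008.
\bibitem{GNR} P.~Gopalan, N.~Nisan and T.~Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. In \emph{EC}, 2015.
\bibitem{HK} C.~Haase and S.~Kiefer. The complexity of the $K$th largest subset problem and related problems. arXiv:1501.06729.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
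\bibitem{IN} R.~Impagliazzo and M.~Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J. Cryptology}, 9(4), 1996.
\bibitem{LSX} T.~Lin, Y.~Shi and H.~Xie. Computing near-optimal auctions with linear-size menus. arXiv:2612.30903, 2026.
\bibitem{LLW} B.~Liu, Z.~Liu and Z.~Wang. Optimal multi-item auctions with i.i.d.\ values. arXiv:2610.11051, 2026.
\bibitem{Lueker} G.~S.~Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12, 1998.
\bibitem{LPS} V.~Lyubashevsky, A.~Palacio and G.~Segev. Public-key cryptographic primitives provably as secure as subset sum. In \emph{TCC}, 2010.
\bibitem{MR} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37(1), 2007.
\bibitem{Myerson} R.~B.~Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6(1), 1981.
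\bibitem{VV} N.~Vafa and V.~Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. In \emph{STOC}, 2025.
\end{thebibliography}

\end{document}
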